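\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pr}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\mcomp}{\ensuremath{\mathtt{MCOMP}}\xspace}

\title{Batched Dueling Bandits without Seed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the batched $K$-armed dueling bandit problem, a learner makes $T$ noisy pairwise comparisons and receives their outcomes in a small number of batches. Agarwal, Ghuge and Nagarajan (2022) proved three trade-offs between batches and regret under strong stochastic transitivity and the stochastic triangle inequality, using three multi-phase algorithms built on random seed sets. We give a short proof of all three. It uses one elimination rule and one inequality, which comes from cancelling an antisymmetric sum. The proof also yields more. The factor $B$ in the worst-case bound can be removed, the dependence on $K$ in the recursive bound improves, and the triangle inequality is needed only when several arms tie for best.
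\end{abstract}

\section{Introduction}

Dueling bandits model learning from preferences: the learner selects two alternatives and is told, with noise, which one is better. A search engine, for example, can interleave two rankings and infer a preference from the user's clicks. Such a system serves many users at once and cannot revise its policy after each of them. This led Agarwal, Ghuge and Nagarajan~\cite{AGN22} to the \emph{batched} problem, in which the policy is revised only a few times.

Their main results assume strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). The headline bound is an expected regret of $O(KBT^{1/B}\log(T)/\emin)$ in $2B+1$ rounds, where $\emin$ is the smallest positive gap. The algorithm behind it samples a seed set, repeatedly elects a candidate from that set, tests the other arms against the candidate, and switches to an all-pairs algorithm if the candidate is beaten. The analysis bounds the regret of candidates, of non-candidates and of the all-pairs phase separately, the last through the second moment of the rank of the best seed. Two further algorithms, one of them recursive, give instance-dependent bounds.

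We obtain all three results from a single loop: let each active arm play random active opponents, and discard the arms that win too rarely. The only outside fact used in the analysis is Hoeffding's inequality.

\subsection{Preliminaries}

The model is that of~\cite{AGN22}. The set of arms is $\B=\{1,\dots,K\}$ and the horizon is $T\ge K\ge2$. A comparison $(i,j)$ is won by its first arm with probability $\frac12+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=-\epsilon_{j,i}\in(-\frac12,\frac12)$. The case $i=j$ is allowed, and its outcome is a fair coin.

Under SST the arms have an order, unknown to the learner. We number them from best to worst, so that $\epsilon_{i,j}\ge0$ for $i\le j$. The two assumptions say that, for all $i\le j\le k$,
\[
\text{(SST)}\quad \epsilon_{i,k}\ge\max\{\epsilon_{i,j},\epsilon_{j,k}\},
\qquad\qquad
\text{(STI)}\quad \epsilon_{i,k}\le\epsilon_{i,j}+\epsilon_{j,k}.
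\]
The \emph{gap} of arm $j$ is $\epsilon_j=\epsilon_{1,j}$. We call $j$ \emph{optimal} if $\epsilon_j=0$ and \emph{sub-optimal} otherwise. A comparison $(i,j)$ costs $(\epsilon_i+\epsilon_j)/2$, and the regret $R(T)$ is the total cost of the $T$ comparisons. We assume that some arm is sub-optimal, since otherwise $R(T)=0$, and put
\[
\emin=\min_{j:\epsilon_j>0}\epsilon_j,
\qquad
H=\sum_{j:\epsilon_j>0}\frac1{\epsilon_j},
\qquad\text{so that}\quad 2\le H\le \frac K{\emin}.
\]
Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

\subsection{Batch Policies}

A batch policy works in rounds. It opens each round by listing the comparisons to be made, and learns their outcomes once the whole list has been played. Both the list and its length may depend on earlier rounds. The policy knows $T$ and the permitted number of rounds, and the lengths of its lists add up to $T$.

\subsection{Results and Techniques}

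Table~\ref{table:results} compares our bounds with those of~\cite{AGN22}, whose theorem numbers we take from the arXiv version. We begin with the headline bound, Theorem~1.3 of~\cite{AGN22}, which we prove with fewer rounds.

\begin{table}[t]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|cc|cc|}
\hline
Statement & \multicolumn{2}{c|}{Bound in \cite{AGN22}} & \multicolumn{2}{c|}{\textbf{This paper}}\\
in \cite{AGN22} & Regret & Rounds & Regret & Rounds\\
\hline
Theorem 1.3 & $KB/\emin$ & $2B+1$ & $KB/\emin$ & $\lceil 3B/2\rceil$\\
 & & & $H$ & $2B-1$\\
\hline
Theorem 1.2 & $\sqrt K\,H$ & $B+1$ & $\sqrt K\,H$ & $B+1$\\
\hline
Theorem 1.4 & $\big(mK^{\eta}+K^{(1-\eta)^m}\big)H$ & $B+m$ & $K^{1/(m+1)}H$ & $B+m$\\
\hline
\end{tabular}}
\caption{Expected regret under SST and STI, omitting a common factor $O(T^{1/B}\log T)$.}
\label{table:results}
\end{table}

\begin{theorem}\label{thm:worst-init}
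Under SST and STI, for every integer $B\ge1$, at most $\lceil 3B/2\rceil$ rounds suffice to achieve
\[
\E[R(T)]=O\left(\frac{KBT^{1/B}\log T}{\emin}\right).
\]
\end{theorem}

The obstacle to such a bound is that an arm with a large gap can do almost as well as arm $1$ against most opponents. We therefore bound only the \emph{sum} of the gaps of the arms that survive a round. When the survivors play one another, they win exactly half of the time on average. Against the same opponents, arm $1$ wins with probability one half plus their average gap. Against any other opponent, no survivor does better than arm $1$. So if the survivors score nearly as well as arm $1$, their total gap is small. This is Lemma~\ref{lem:key}, and Theorem~\ref{thm:worst-init} follows by applying it to two consecutive rounds.

Changing only the batch sizes gives an instance-dependent bound.

\begin{theorem}\label{thm:dep-init}
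Under SST and STI, for every integer $M\ge1$, at most $M$ rounds suffice to achieve
\[
\E[R(T)]=O\left(\min\left\{T^{2/(M+1)},\,(K^2T)^{1/M}\right\}\cdot H\log T\right).
\]
\end{theorem}

This one statement contains all three results of~\cite{AGN22} for SST and STI.

\begin{corollary}\label{cor:all}
Let $B\ge2$ and $m\ge0$ be integers. Under SST and STI:
\begin{enumerate}
\item[(a)] $2B-1$ rounds suffice for expected regret $O(T^{1/B}H\log T)$.
\item[(b)] $B+m$ rounds suffice for expected regret $O(K^{1/(m+1)}\,T^{1/B}H\log T)$. Moreover, $K^{1/(m+1)}\le mK^{\eta}+K^{(1-\eta)^m}$ for every $\eta\in(0,1)$.
\end{enumerate}
\end{corollary}

Since $H\le K/\emin$, part (a) gives Theorem~1.3 of~\cite{AGN22} without the factor $B$. Part (b) gives their Theorem~1.4, and its case $m=1$ is their Theorem~1.2. Their all-pairs bound for the Condorcet setting and their lower bound are separate results, which we neither use nor reprove.

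\section{Related Work}

Yue et al.~\cite{YBKJ12} introduced $K$-armed dueling bandits under SST and STI. Scoring an arm against a random active opponent is the idea of \textsc{Beat-the-Mean}, due to Yue and Joachims~\cite{YJ11}. That algorithm is sequential and removes one arm at a time. Zimmert and Seldin~\cite{ZS18} pair the active arms at random, under a strict form of the dominance property in Lemma~\ref{lem:dom}. Geometric batch sizes are standard for multi-armed bandits~\cite{PRCS16,GHRZ19,EKMM21}. A second paper of Agarwal, Ghuge and Nagarajan~\cite{AGN22b} treats batched dueling bandits assuming only a Condorcet winner. Its bound has additive terms quadratic in $K$, so it does not imply the results considered here.

The closest earlier argument is that of Deb et al.~\cite{DSGSB26}, who study replicable dueling bandits. Their algorithm $\mathtt{RepBTM}$-$\mathtt{SST}$ runs \textsc{Beat-the-Mean} in doubling phases, with fresh samples and simultaneous elimination. Apart from their rounding step, our elimination rule is essentially theirs. They assume a strict order, with SST and STI on triples containing the best arm, and bound the score deficit of each arm in terms of its rank. They deduce that an arm with a large gap survives only if the active set shrinks. For strict orders and logarithmically many rounds, a bound like Theorem~\ref{thm:dep-init} should be regarded as implicit in their work.

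Lemma~\ref{lem:key} is an averaged form of their survivor bound. What we add is its proof by cancellation, which uses no ranks and needs STI only for ties, together with the schedules that give the trade-offs for a prescribed number of rounds. Antisymmetry plays a similar role in the sequential reduction of Saha and Gaillard~\cite{SG22}. The last step in the proof of Theorem~\ref{thm:dep-init}, which bounds the regret in terms of its own square root, is the familiar self-bounding technique~\cite{WL18,ZS21}.

\section{An Algorithm for Batched Dueling Bandits}\label{sec:alg}

Algorithm~\ref{alg:mcomp}, which we call \mcomp, keeps a set $\A_r$ of \emph{active} arms in round $r$. It takes a \emph{schedule}: a rule that fixes a real number $c_r\ge1$ before round $r$ begins. The active set is never empty, because an arm with the highest estimate always survives.

\begin{algorithm}[ht]
\caption{\mcomp (\textsc{Mean Comparisons Algorithm})}
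\label{alg:mcomp}
\begin{algorithmic}[1]
\State \textbf{Input:} arms $\B$, horizon $T$, schedule $c_1,c_2,\dots$
\State $\A_1\gets\B$
\For{$r=1,2,\dots$} \Comment{halt as soon as $T$ comparisons have been made}
\State $N_r\gets\lceil 32\,c_r\log T\rceil$, \quad $\gamma_r\gets 1/(4\sqrt{c_r})$
\State draw $N_r$ independent, uniformly random permutations of $\A_r$
\State in one batch, compare $(j,\pi(j))$ for each drawn permutation $\pi$ and each $j\in\A_r$
\State $\widehat p_j\gets$ fraction of the $N_r$ comparisons $(j,\pi(j))$ won by the first arm, for $j\in\A_r$
\State $\A_{r+1}\gets\{j\in\A_r:\ \widehat p_j\ge\max_{i\in\A_r}\widehat p_i-2\gamma_r\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Fixed Schedule}

A geometric schedule gives the following explicit form of Theorem~\ref{thm:worst-init}.

\begin{theorem}\label{thm:worst}
Let $q=T^{2/(3B)}$ and $c_r=q^r$. Then \mcomp halts within $\lceil 3B/2\rceil$ rounds, and under SST and STI
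\[
\E[R(T)]\le \frac{68\,KBT^{1/B}\log T}{\emin}+1.
\]
\end{theorem}

\subsection{An Adaptive Schedule}

Let $x_r=|\A_{r+1}|/|\A_r|$ be the fraction of the active arms that survive round $r$. When $x_r$ is large, Lemma~\ref{lem:key} shows that their average gap is small, so the next batch can be longer. This gives the explicit form of Theorem~\ref{thm:dep-init}.

\begin{theorem}\label{thm:dep}
Let $q\ge4$ be the least number with $q^2\ge\min\{T^{2/(M+1)},(K^2T)^{1/M}\}$, and let
\[
c_1=q^2,\qquad c_{r+1}=c_r\cdot\max\{q,\ q^2x_r^2\}.
\]
Then \mcomp halts within $M$ rounds, and under SST and STI
\[
\E[R(T)]\le 544\,q^2H\log T+1.
\]
\end{theorem}

\section{Regret Analysis}\label{sec:proofs}

The three lemmas below hold for every schedule. SST and STI enter only through the first, which says that the optimal arms do best against every opponent.

\begin{lemma}\label{lem:dom}
For all arms $i,j$ we have $\epsilon_{j,i}\le\epsilon_{1,i}$, with equality if $j$ is optimal.
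\end{lemma}
\begin{proof}
If $j\le i$, then SST and STI give $\epsilon_{j,i}\le\epsilon_{1,i}\le\epsilon_j+\epsilon_{j,i}$. If $j>i$, then SST gives $-\epsilon_j\le\epsilon_{j,i}\le0\le\epsilon_{1,i}\le\epsilon_j$. Both claims follow in each case.
\end{proof}

If arm $1$ is the only optimal arm, the equality claim is trivial, and all our results hold without STI.

Let $\ell$ be the last round, which may be cut short. In round $r$, the \emph{score} of an arm $j\in\A_r$ is
\[
p_j=\frac12+\frac1{|\A_r|}\sum_{i\in\A_r}\epsilon_{j,i}.
\]
Let $G$ be the \emph{good} event that $|\widehat p_j-p_j|\le\gamma_r$ in every round $r<\ell$ and for every $j\in\A_r$.

\begin{lemma}\label{lem:good}
$\pr(G)\ge1-1/T$.
\end{lemma}
\begin{proof}
Condition on the history before round $r$. It determines $\A_r$, $c_r$, and whether $r<\ell$. If $r<\ell$, then $\widehat p_j$ is an average of $N_r$ independent Bernoulli variables of mean $p_j$, because each $\pi(j)$ is uniform in $\A_r$. By Hoeffding's inequality~\cite{Hoe63}, such an average differs from its mean by more than $\gamma_r$ with probability at most $2\exp(-2N_r\gamma_r^2)\le2T^{-4}$. There are at most $T$ rounds and at most $T$ arms, so $G$ fails with probability at most $2T^{-2}\le1/T$.
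\end{proof}

Let $k_r$ be the number of sub-optimal arms in $\A_r$, and put
\[
S_r=\sum_{j\in\A_r}\epsilon_j,\qquad W=\sum_{r=1}^{\ell}c_rS_r.
\]
A permutation uses each active arm once in each position, so its comparisons cost exactly $S_r$ in total. Since $N_r\le34c_r\log T$, we have $R(T)\le34W\log T$. Also $R(T)\le T$ always. By Lemma~\ref{lem:good}, for any constant $w$,
\begin{equation}\label{eq:regret}
\text{if $W\le w$ on $G$, then}\quad \E[R(T)]\le34\,w\log T+1.
\end{equation}

\begin{lemma}\label{lem:key}
On $G$, every round $r<\ell$ satisfies
\[
S_{r+1}\ \le\ \frac{k_{r+1}}{x_r\sqrt{c_r}}\ \le\ \frac{k_r}{\sqrt{c_r}}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dom}, an optimal arm has the highest score in any round in which it is active. On $G$ its estimate is then within $2\gamma_r$ of the highest estimate, so it is never eliminated. Hence the proportion $k_r/|\A_r|$ of sub-optimal arms cannot increase. That is, $k_{r+1}\le x_rk_r$, which is the second inequality.

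Each $j\in\A_{r+1}$ has $\widehat p_j\ge\widehat p_1-2\gamma_r$ in round $r$, so $p_1-p_j\le4\gamma_r=1/\sqrt{c_r}$. If $j$ is optimal, then $p_1-p_j=0$. Therefore
\begin{align*}
\frac{k_{r+1}}{\sqrt{c_r}}\ \ge\ \sum_{j\in\A_{r+1}}(p_1-p_j)
&=\frac1{|\A_r|}\sum_{j\in\A_{r+1}}\ \sum_{i\in\A_r}(\epsilon_{1,i}-\epsilon_{j,i})\\
&\ge\frac1{|\A_r|}\sum_{j\in\A_{r+1}}\ \sum_{i\in\A_{r+1}}(\epsilon_{1,i}-\epsilon_{j,i})\ =\ x_rS_{r+1}.
\end{align*}
The terms dropped in the second line are non-negative by Lemma~\ref{lem:dom}. The last equality holds because $\sum_{i,j\in\A_{r+1}}\epsilon_{j,i}=0$ by antisymmetry.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:worst} and~\ref{thm:dep}}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
A round with $c_r\ge T$ exhausts the horizon, so $\ell\le\lceil3B/2\rceil\le2B$. Assume $G$. We have $c_1S_1\le qK$, and Lemma~\ref{lem:key} gives $c_2S_2\le q^{3/2}K$ if $\ell\ge2$. For $3\le r\le\ell$, apply the lemma twice, using $k_{r-1}\le S_{r-1}/\emin$ in between:
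\[
c_rS_r\ \le\ \frac{c_r\,k_{r-1}}{\sqrt{c_{r-1}}}
\ \le\ \frac{c_r\,S_{r-1}}{\emin\sqrt{c_{r-1}}}
\ \le\ \frac{c_r\,K}{\emin\sqrt{c_{r-1}c_{r-2}}}
\ =\ \frac{q^{3/2}K}{\emin}.
\]
Since $q^{3/2}=T^{1/B}$, we get $W\le2BKT^{1/B}/\emin$, and \eqref{eq:regret} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Suppose that round $M$ is reached. The two terms of the maximum in the schedule give
\[
c_M\ge q^{M+1}
\qquad\text{and}\qquad
c_M\ge q^{2M}(x_1\cdots x_{M-1})^2=q^{2M}\,\frac{|\A_M|^2}{K^2}\ge\frac{q^{2M}}{K^2}.
\]
By the choice of $q$, one of these bounds is at least $T$. Hence $\ell\le M$.

Now assume $G$. We have $c_1S_1\le q\,k_1\sqrt{c_1}$. For $r<\ell$, the two bounds of Lemma~\ref{lem:key} give
\[
c_{r+1}S_{r+1}\le
\begin{cases}
q\,k_{r+1}\sqrt{c_{r+1}} & \text{if } c_{r+1}=q^2x_r^2c_r,\\
q\,k_r\sqrt{c_r} & \text{if } c_{r+1}=qc_r.
\end{cases}
\]
Each term $k_r\sqrt{c_r}$ is used at most twice, so $W\le2q\sum_{r\le\ell}k_r\sqrt{c_r}$. Let $r(j)\le\ell$ be the last round in which arm $j$ is active. Since $q\ge4$, the numbers $\sqrt{c_r}$ at least double from round to round. Summing this geometric series and applying Cauchy--Schwarz,
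\[
W\ \le\ 2q\sum_{j:\epsilon_j>0}\ \sum_{r\le r(j)}\sqrt{c_r}
\ \le\ 4q\sum_{j:\epsilon_j>0}\sqrt{c_{r(j)}}
\ \le\ 4q\Big(H\sum_{j}c_{r(j)}\epsilon_j\Big)^{1/2}
\ \le\ 4q\sqrt{HW}.
\]
Thus $W\le16q^2H$, and \eqref{eq:regret} finishes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:all}}

Part (a) is Theorem~\ref{thm:dep-init} with $M=2B-1$. For (b), take $M=B+m$. Then $m+1\le M-1$, and $B\le M-1$ unless $m=0$. Hence
\[
\frac MB+\frac M{m+1}=2+\frac mB+\frac{B-1}{m+1}\ \ge\ 2+\frac{m}{M-1}+\frac{B-1}{M-1}=3.
\]
Since $K\le T$ and $1/M-1/B\le0$, it follows that
\[
(K^2T)^{1/M}=K^{2/M}\,T^{1/M-1/B}\,T^{1/B}\ \le\ K^{3/M-1/B}\,T^{1/B}\ \le\ K^{1/(m+1)}\,T^{1/B},
\]
and Theorem~\ref{thm:dep-init} gives the regret bound. Finally, let $\eta\in(0,1)$. If $\eta\ge1/(m+1)$, then $m\ge1$ and $K^{1/(m+1)}\le mK^\eta$. Otherwise $(1-\eta)^m\ge1-m\eta\ge1/(m+1)$, so $K^{1/(m+1)}\le K^{(1-\eta)^m}$. \qed

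\end{document}
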